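\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\MMad}{\mathfrak{M}^{\mathrm{ad}}}
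\newcommand{\rate}{\mathfrak{r}}
\newcommand{\Cl}{\mathrm{Cl}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\Clip}{Clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Exact Minimax Asymptotics and Hierarchical Generalization Bounds\\ for Multiple Operator Learning with MNO Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the problem of learning a Lipschitz family of operators $\{G[\alpha]:U\to V\}_{\alpha\in W}$ from $n_\alpha$ tasks, $n_u$ inputs per task and $n_x$ noisy evaluations per input. The sets $W$ and $U$ consist of Lipschitz functions of $d_W$ and $d_U$ variables. The best available bound on the squared test error of Multiple Neural Operators (MNO) is of order $(\log n_\alpha/\log\log n_\alpha)^{-2/\max\{d_W,d_U\}}$. We prove that the minimax risk has order $(\log n_\alpha)^{-2/d_W}+(\log (n_\alpha n_u))^{-2/d_U}$, and that least squares over an MNO class attains it. We then determine the leading constant. If $d_W\neq d_U$, the minimax risk is asymptotic to $\frac14\delta_W(n_\alpha)^2+\frac14\delta_U(n_\alpha n_u)^2$, where $\delta_W$ and $\delta_U$ are packing radii. An MNO with constrained coefficients attains this value, and adaptive noiseless sampling cannot improve on it. If $d_W=d_U$, the formula can fail, and we determine the risk within a factor $2+o(1)$.
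\end{abstract}

\section{Introduction}

In multiple operator learning, one model is fitted to a whole family
\[
G:W\longrightarrow\{G[\alpha]:U\to V\}_{\alpha\in W}.
\]
The descriptor $\alpha$ may be the coefficient of a PDE or the parameter of an integral kernel, and the input $u\in U$ may be a source term or an initial state. The data have three levels. One draws $n_\alpha$ descriptors, then $n_u$ inputs for each descriptor, and then $n_x$ points at which each output is observed with noise.

Weihs and Schaeffer \cite{WS1} proved a generalization bound in this setting for the Multiple Neural Operator (MNO) architecture of \cite{MNO}. Its dominant estimation term is the metric entropy of the entire hypothesis class divided by $n_\alpha$. For Lipschitz families this gives the rate $(\log\log n_\alpha/\log\log\log n_\alpha)^{-2/d_W}$. By combining the same bound with a better approximation theorem, they later obtained \cite{WS2}
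\begin{equation}\label{eq:previous}
\E[\text{test error}]\lesssim\Bigl(\frac{\log n_\alpha}{\log\log n_\alpha}\Bigr)^{-2/\max\{d_W,d_U\}}.
\end{equation}
Neither rate improves with $n_u$, and the lower bounds of \cite{WS2} concern the number of parameters rather than the number of samples. This leaves open how small the error can be for given sampling budgets. It also leaves open whether an active choice of tasks helps, a question raised in \cite{WS1}. We answer both questions in the minimax sense. When $d_W\ne d_U$, the answer is exact up to a factor $1+o(1)$.

\subsection{Contributions}

We keep the assumptions and the sampling model of \cite{WS1}.
\begin{enumerate}
\item We prove a \textbf{hierarchical oracle inequality} (Theorem~\ref{thm:oracle}). The term divided by $n_\alpha$ is only the entropy of the slices $\alpha\mapsto f[\alpha][u](x)$ of the hypothesis class, and the leading constant can be taken arbitrarily close to one.

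\item We obtain the \textbf{optimal rate} for least squares over the clipped MNO class of \cite{WS1}, with new network sizes (Corollary~\ref{cor:rate}). This removes the factor $\log\log n_\alpha$ from \eqref{eq:previous}. It also improves the exponent when $d_U>d_W$ and $n_u$ is large.

\item Our main result gives the \textbf{exact asymptotics of the minimax risk} when $d_W\neq d_U$ or $\log n_u/\log n_\alpha\to\infty$ (Theorem~\ref{thm:main}). In all remaining cases our bounds differ by a factor of at most $2+o(1)$. The upper bound is attained by least squares over a finite subclass of MNO networks. The lower bound allows the learner to choose its tasks and inputs adaptively.
\end{enumerate}

\subsection{Informal Statement of the Main Results}

Let $\delta_W(t)$ be the largest possible separation of more than $t$ points of $W$, in the metric for which $G$ is $1$-Lipschitz in $\alpha$. Define $\delta_U(t)$ in the same way.

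\begin{theorem}[Minimax generalization error, informal]
The minimax squared test error for Lipschitz operator families has order
\[
\rate=(\log n_\alpha)^{-2/d_W}+(\log(n_\alpha n_u))^{-2/d_U}.
\]
This order is attained by least squares over clipped networks $\sum_{p,k,j}\theta_{pkj}\,l_p(\alpha)b_k(u)\tau_j(x)$ with the following sizes, where $\eps\asymp\sqrt{\rate}$.
\begin{center}\upshape\small
\begin{tabular}{lcccc}
\toprule
 & number of networks & width and sparsity & depth & parameter magnitude\\
\midrule
$l_p$ & $\exp(O(\eps^{-d_W}))$ & $O(\eps^{-d_W})$ & $O(\log\eps^{-1})$ & $O(\eps^{-1})$\\
$b_k$ & $\exp(O(\eps^{-d_U}))$ & $O(\eps^{-d_U})$ & $O(\log\eps^{-1})$ & $O(\eps^{-1})$\\
$\tau_j$ & $O(\eps^{-d_V})$ & $O(1)$ & $O(1)$ & $O(\eps^{-1})$\\
\bottomrule
\end{tabular}
\end{center}
If $d_W\ne d_U$, then as $n_\alpha\to\infty$, uniformly in $n_u$ and $n_x$, the minimax error equals
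\[
(1+o(1))\,\frac{\delta_W(n_\alpha)^2+\delta_U(n_\alpha n_u)^2}{4}.
\]
\end{theorem}

The target is Lipschitz for the \emph{sum} of the two metrics, so the triangle inequality suggests $(\delta_W+\delta_U)^2/4$. The theorem shows that the two errors add in squares.

\subsection{Related Works and Literature Review}

\paragraph{Neural operators and multi-task learning.}
Separable operator networks go back to Chen and Chen \cite{CC} and include DeepONet \cite{DeepONet} and MNO \cite{MNO}. The analysis in \cite{WS1,WS2}, which is the work closest to ours, extends the single-operator theory of \cite{LZLS}. Yang et al.\ \cite{Yang} treat several inputs and Sobolev losses. Their rate also contains iterated logarithms and depends only on the outermost sample size. Bounds with separate terms for the number of tasks and for the total sample size are familiar from representation learning \cite{Baxter,MPR} and from regression with repeated measurements \cite{YYZ}.

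\paragraph{Minimax theory for Lipschitz operators.}
Meister \cite{Meister} obtained optimal logarithmic rates for regression on a functional covariate under entropy conditions. Lower and upper bounds for a single Lipschitz operator appear in \cite{KLM,AMP}, and Liu \cite{Liu} finds the sharp order for known input laws with independent coordinates. A logarithmic rate is therefore to be expected here. These results concern orders of magnitude with one level of input sampling. Our subject is the interaction of the levels and the leading constant.

\paragraph{Covers at the optimal scale and other tools.}
The $\gamma$-fat-shattering dimension of the $1$-Lipschitz functions on a metric space is its $2\gamma$-packing number \cite{ALMW}. Covering bounds at the optimal scale for general classes were proved in \cite{AMMSW,AHMW}. Our Lemma~\ref{lem:greedy} is an elementary instance of this phenomenon, and it accounts for the factor $1/4$ in one variable. The new step is to combine two such covers so that their squared errors add while the task slices remain simple. For this we use the projection inequality behind sharp oracle inequalities for convex least squares \cite{Bellec}, together with Maurey's sampling argument \cite{Pisier}. Our subnetworks are the spike functions of Yarotsky \cite{Yarotsky}, which were applied to functionals in \cite{SFCZ}. We count them by the method of Kolmogorov and Tikhomirov \cite{KT}. The choice of scale in Lemma~\ref{lem:scale} is an elementary form of quantitative differentiation, in the spirit of \cite{Dorronsoro}.

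\medskip
Section~\ref{sec:background} describes the setting and the standard tools. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} lists what remains open.

\section{Background}\label{sec:background}

\subsection{Multiple Operator Learning and the MNO Architecture}

For $X\in\{W,U,V\}$, fix an integer $d_X\geq1$ and constants $\gamma_X,L_X,\beta_X>0$. Let $X$ be the set of all $L_X$-Lipschitz functions from $\Omega_X=[-\gamma_X,\gamma_X]^{d_X}$ to $[-\beta_X,\beta_X]$. Fix also $L_G,L_\cG>0$ and $r_G,r_\cG\in[1,\infty]$, and put
\[
\rho_W(\alpha,\alpha')=L_G\|\alpha-\alpha'\|_{\mathrm L^{r_G}},\quad
\rho_U(u,u')=L_\cG\|u-u'\|_{\mathrm L^{r_\cG}},\quad
\rho_V(x,x')=L_V|x-x'|.
\]
We write $\beta=\beta_V$, $[P]=\{1,\dots,P\}$ and $f(\alpha,u,x)=f[\alpha][u](x)$. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the parameters above and on the noise level $\sigma$ introduced below.

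\begin{definition}[Lipschitz operator families]
The class $\mathfrak G$ consists of the maps $G$, defined for measurable $\alpha,u$ with $\|\alpha\|_\infty\le\beta_W$ and $\|u\|_\infty\le\beta_U$ and for $x\in\Omega_V$, such that $|G|\le\beta$ and
\begin{equation}\label{eq:lip}
|G(\alpha,u,x)-G(\alpha',u',x')|\le\rho_W(\alpha,\alpha')+\rho_U(u,u')+\rho_V(x,x').
\end{equation}
\end{definition}

Equivalently, $G[\alpha][u]\in V$ and $G$ is separately Lipschitz in $\alpha$ and $u$, as assumed in \cite{WS1}. Our upper bounds hold for arbitrary sampling measures, so they also apply to subsets of $W$ and $U$.

\begin{definition}[Clipped MNO class \cite{WS1}]
Let $\cF_{\rm NN}(m,L,w,K,\kappa)$ be the set of scalar ReLU networks with $m\le w$ inputs, $L$ affine layers, width at most $w$ and at most $K$ nonzero parameters. The parameters lie in $[-\kappa,\kappa]$, and the output lies in $[-1,1]$ on the input domain. Fix finitely many sensor points in $\Omega_W$ and $\Omega_U$, and let $\bm\alpha$ and $\bm u$ be the vectors of values of $\alpha$ and $u$ there. Given three network classes $\cF_W,\cF_U,\cF_V$ and integers $P,H,N$, the clipped MNO class consists of the maps
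\[
\Clip_\beta\Bigl(\sum_{p=1}^P\sum_{k=1}^H\sum_{j=1}^N\theta_{pkj}\,l_p(\bm\alpha)\,b_k(\bm u)\,\tau_j(x)\Bigr),
\qquad |\theta_{pkj}|\le\beta,\ l_p\in\cF_W,\ b_k\in\cF_U,\ \tau_j\in\cF_V,
\]
where $\Clip_\beta$ is the projection of $\R$ onto $[-\beta,\beta]$.
\end{definition}

\subsection{Approximation by ReLU Partitions of Unity}

\begin{proposition}[Partitions of unity]\label{prop:partition}
Let $0<\eps\le1/2$. There are $m\le C\eps^{-d_W}$ sensors in $\Omega_W$, a class $\cF_W=\cF_{\rm NN}(m,L,w,K,\kappa)$, networks $l_1^*,\dots,l_P^*\in\cF_W$ and anchors $\alpha_1^*,\dots,\alpha_P^*\in W$ such that
\[
\log P,\ w,\ K\le C\eps^{-d_W},\qquad L\le C\log\eps^{-1},\qquad 1\le\kappa\le C\eps^{-1},
\]
and, for every $\alpha\in W$,
\[
l_p^*(\bm\alpha)\ge0,\qquad\sum_pl_p^*(\bm\alpha)=1,\qquad l_p^*(\bm\alpha)>0\ \Longrightarrow\ \rho_W(\alpha,\alpha_p^*)\le\eps.
\]
The same holds on $U$, with $d_U$ in place of $d_W$, for networks $b_k^*\in\cF_U$ and anchors $u_k^*$, $k\in[H]$. It holds on $(\Omega_V,\rho_V)$ for networks $\tau_j^*\in\cF_V$ and anchors $x_j^*$, $j\in[N]$, with $N\le C\eps^{-d_V}$, $L,w,K\le C$ and $1\le\kappa\le C\eps^{-1}$.
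\end{proposition}

We denote by $\Cl_\eps$ the clipped MNO class with these sensors and sizes. All its subnetworks are trainable. For $\theta\in[-\beta,\beta]^{P\times H\times N}$, the function
\[
f_\theta(\alpha,u,x)=\sum_{p,k,j}\theta_{pkj}\,l_p^*(\bm\alpha)b_k^*(\bm u)\tau_j^*(x)
\]
is pointwise a convex combination of the entries of $\theta$, so it belongs to $\Cl_\eps$. By \eqref{eq:lip},
\begin{equation}\label{eq:interp}
\|f_{\theta^G}-G\|_\infty\le3\eps\quad\text{on }W\times U\times\Omega_V,\qquad\text{where }\theta^G_{pkj}=G(\alpha_p^*,u_k^*,x_j^*).
\end{equation}

\subsection{Covering and Packing Numbers}

Let $\cN(\eta,\cF)$ be the least number of sup-norm balls of radius $\eta$, centered in $\cF$, that cover $\cF$. It is at most the size of any $\eta/2$-cover with arbitrary centers.

We use the following perturbation bound from \cite[Section~2.3]{WS1}. Suppose that two networks have depth $L$, width $w$ and parameters in $[-\kappa,\kappa]$, with $\kappa\ge1$, and that corresponding parameters differ by at most $h$. Then on $[-b,b]^m$ their outputs differ by at most $L\kappa^{L-1}(w+1)^{L-1}(wb+1)h$. Choosing the positions of the nonzero parameters and rounding their values gives, with an absolute constant $C$,
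\begin{equation}\label{eq:nnentropy}
\log\cN\bigl(\eta,\cF_{\rm NN}(m,L,w,K,\kappa)\bigr)\le CKL\log\frac{2w\kappa(b+1)}{\eta},\qquad0<\eta\le1.
\end{equation}

\begin{definition}[Packing radius]
A set is $\eps$-separated if its pairwise distances are at least $\eps$. For $X\in\{W,U\}$, let $M_X(\eps)$ be the largest size of an $\eps$-separated subset of $(X,\rho_X)$. For $t\ge1$, let
\[
\delta_X(t)=\max\{\eps>0:M_X(\eps)>t\}.
\]
\end{definition}

The maximum exists by compactness, and $\delta_X$ is nonincreasing. A subset of $X$ whose pairwise distances all exceed $\delta_X(t)$ has at most $t$ points. The next estimate is classical \cite{KT,Clements}.

\begin{proposition}[Order of the packing radius]\label{prop:packing}
For $X\in\{W,U\}$ and all small $\eps$, we have $c\eps^{-d_X}\le\log M_X(\eps)\le C\eps^{-d_X}$. Hence $\delta_X(t)\asymp(\log2t)^{-1/d_X}$ for $t\ge1$.
\end{proposition}

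\section{Main Results}\label{sec:main}

A \emph{hypothesis class} is a nonempty set $\cH$ of continuous functions $W\times U\times\Omega_V\to[-\beta,\beta]$ that is compact in the sup norm. The class $\Cl_\eps$ and its nonempty finite subsets are examples.

\subsection{Covering Numbers of Slices of Product Network Classes}

We attach one entropy to each sampling level:
\begin{align*}
E_1(\eta)&=\sup_{u,x}\,\log\cN\bigl(\eta,\{f(\cdot,u,x):f\in\cH\}\bigr),\\
E_2(\eta)&=\sup_{x}\,\log\cN\bigl(\eta,\{f(\cdot,\cdot,x):f\in\cH\}\bigr),\qquad
E_3(\eta)=\log\cN(\eta,\cH).
\end{align*}
Restricting a cover shows that $E_1\le E_2\le E_3$. For MNO, $E_1$ depends only logarithmically on the number of networks $b_k$ and $\tau_j$. This gives the following bounds.

\begin{proposition}[Slice entropies of the MNO class]\label{prop:slices}
For $\cH=\Cl_\eps$ and $0<\eta\le1$,
\[
E_1(\eta)\le e^{C\eps^{-d_W}}\log(2/\eta),\qquad
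E_3(\eta)\le e^{C\eps^{-d_W}+C\eps^{-d_U}}\log(2/\eta).
\]
\end{proposition}

\subsection{Generalization Bounds}

\begin{definition}[Training set, trained operator and risk]
Let $\mu=\mu_\alpha\otimes\mu_u\otimes\mu_x$ be a product of Borel probability measures on $W$, $U$ and $\Omega_V$. For $\ell\in[n_\alpha]$, $i\in[n_u]$ and $j\in[n_x]$, draw independently $\alpha_\ell\sim\mu_\alpha$, $u_{\ell i}\sim\mu_u$, $x_{\ell ij}\sim\mu_x$ and noise variables $\zeta_{\ell ij}$. The noise has a fixed centered law with $\E e^{\lambda\zeta}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$, where $\sigma\ge0$. The labels are $y_{\ell ij}=G(\alpha_\ell,u_{\ell i},x_{\ell ij})+\zeta_{\ell ij}$. The trained operator $\widehat G_\cH$ is any measurably chosen minimizer over $f\in\cH$ of
\[
\sum_{\ell,i,j}\bigl(f(\alpha_\ell,u_{\ell i},x_{\ell ij})-y_{\ell ij}\bigr)^2.
\]
The risk of $f$ is $\cR(f)=\int(f-G)^2\,d\mu$.
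\end{definition}

The quantity $\E\cR(\widehat G_\cH)$ is the expected generalization error of \cite{WS1}. We abbreviate
\[
n_1=n_\alpha,\quad n_2=n_\alpha n_u,\quad n_3=n_\alpha n_un_x,\qquad
\rate=(\log n_1)^{-2/d_W}+(\log n_2)^{-2/d_U}.
\]

\begin{theorem}[Hierarchical oracle inequality]\label{thm:oracle}
For every hypothesis class $\cH$, every $G\in\mathfrak G$, every $\mu$, and all $s\in(0,1)$ and $\eta>0$,
\begin{align*}
(1-s)^4\,\E\cR(\widehat G_\cH)\le{}&\inf_{f\in\cH}\cR(f)+(28\beta+2\sigma)\eta\\
&+\frac2s\Bigl(\frac{\beta^2E_1(\eta)}{n_\alpha}+\frac{\beta^2E_2(\eta)}{n_\alpha n_u}+\frac{(\beta^2+\sigma^2)E_3(\eta)}{n_\alpha n_un_x}\Bigr).
\end{align*}
\end{theorem}

Replacing $E_1$ and $E_2$ by $E_3$ gives back an estimation term of order $E_3/n_\alpha$, as in the main theorem of \cite{WS1}.

\begin{corollary}[Generalization rate for MNO]\label{cor:rate}
For all $G\in\mathfrak G$, all $\mu$ and $0<\eps\le1/2$,
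\begin{equation}\label{eq:tradeoff}
\E\cR(\widehat G_{\Cl_\eps})\le C\eps^2+\frac{e^{C\eps^{-d_W}}}{n_\alpha}+\frac{e^{C\eps^{-d_W}+C\eps^{-d_U}}}{n_\alpha n_u}.
\end{equation}
There is a constant $C_1$ such that $\eps=C_1\sqrt\rate$ gives $\E\cR(\widehat G_{\Cl_\eps})\le C\rate$ for all $n_\alpha\ge C$ and all $n_u,n_x\ge1$.
\end{corollary}

\subsection{The Minimax Risk}

We compare two minimax risks. The first is
\[
\MM=\inf_{\widehat G}\ \sup_{\mu}\ \sup_{G\in\mathfrak G}\ \E\cR(\widehat G),
\]
where $\widehat G$ ranges over all estimators based on the training set and $\mu$ over all product measures. The estimator may use the whole functions $\alpha_\ell$ and $u_{\ell i}$.

The second concerns \emph{adaptive learners}. Such a learner knows $\mu$ and may randomize. It makes at most $n_2$ successive queries $(\alpha,u)\in W\times U$, involving at most $n_1$ distinct descriptors. Each query returns the entire function $G[\alpha][u]$ without noise. Put
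\[
\MMad=\sup_\mu\ \inf_{\text{adaptive }\widehat G}\ \sup_{G\in\mathfrak G}\ \E\cR(\widehat G).
\]
An adaptive learner can simulate the training set, so $\MMad\le\MM$. Finally, define
\[
\Phi=\frac{\delta_W(n_1)^2+\delta_U(n_2)^2}{4},\qquad
\Psi=\min_{1\le t\le n_1}\frac{\delta_W(t)^2+\delta_U(n_2/t)^2}{4}.
\]
The minimum exists because the expression takes finitely many values.

\begin{theorem}[Minimax risk of multiple operator learning]\label{thm:main}
Let $n_\alpha\to\infty$, with $n_u,n_x\ge1$ varying arbitrarily. Then $\Phi\asymp\Psi\asymp\rate$ and
\begin{equation}\label{eq:sandwich}
(1-o(1))\max\{\Phi,\Psi/2\}\le\MMad\le\MM\le(1+o(1))\Psi.
\end{equation}
If $d_W\ne d_U$, or if $\log n_u/\log n_\alpha\to\infty$, then
\begin{equation}\label{eq:exact}
\MM\sim\MMad\sim\frac{\delta_W(n_\alpha)^2+\delta_U(n_\alpha n_u)^2}{4}.
\end{equation}
The upper bounds are attained by least squares over a finite class of MNO networks that depends on neither $G$ nor $\mu$.
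\end{theorem}

The theorem follows from three propositions. The first two are nonasymptotic.

\begin{proposition}[Upper bound]\label{prop:upper}
Let $A=5+3d_W+d_U+d_V$. For all $t_1,t_2\ge1$ and $0<\eta\le1/2$ there is a finite class $\cC\subset\Cl_\eta$ such that, for all $G\in\mathfrak G$ and all $\mu$,
\[
\E\cR(\widehat G_\cC)\le\frac{\delta_W(t_1)^2+\delta_U(t_2)^2}{4}+C\eta+C\eta^{-A}\Bigl(\frac{t_1}{n_1}+\frac{t_1t_2}{n_2}\Bigr).
\]
\end{proposition}

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $t_1,t_2\ge1$, $\delta_1=\delta_W(t_1)$ and $\delta_2=\delta_U(t_2)$. Then
\begin{align}
\MMad&\ge\Bigl(1-\frac{n_1}{t_1}\Bigr)\frac{\delta_1^2}{4}+\Bigl(1-\frac{n_2}{t_2}\Bigr)\frac{\delta_2^2}{4}
&&\text{if }\delta_1+\delta_2\le2\beta,\label{eq:lowerA}\\
\MMad&\ge\Bigl(1-\frac{n_2}{t_1t_2}\Bigr)\frac{\min\{\delta_1,\delta_2\}^2}{4}
&&\text{if }\min\{\delta_1,\delta_2\}\le2\beta.\label{eq:lowerB}
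\end{align}
\end{proposition}

These bounds will be used at slightly different values of $t_1$ and $t_2$. To match their constants we must exclude jumps of the packing radii, which Proposition~\ref{prop:packing} does not do.

\begin{proposition}[Regularity of the packing radius]\label{prop:regular}
The following statements and their analogues for $U$ hold.
\begin{enumerate}
\item[(i)] If $t\to\infty$ and $\log t'/\log t\to1$, then $\delta_W(t')/\delta_W(t)\to1$.
\item[(ii)] There are constants $\omega_d\in(0,\infty)$, depending only on $d$, such that for $r_G=\infty$ we have $\delta_W(t)\sim2\gamma_WL_WL_G\,(\omega_{d_W}/\log t)^{1/d_W}$ as $t\to\infty$.
\end{enumerate}
\end{proposition}

The constant $\omega_d$ is the limit of $\eps^d\log M(\eps)$ for uniformly bounded $1$-Lipschitz functions on $[0,1]^d$ in the sup norm. Kolmogorov and Tikhomirov \cite{KT} showed that $\omega_1=2\log2$. Inserting (ii) into \eqref{eq:exact} gives the following formula.

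\begin{corollary}[Families that are Lipschitz in the sup norm]\label{cor:explicit}
Let $r_G=r_\cG=\infty$. Under either condition for \eqref{eq:exact},
\[
\MM\sim(\gamma_WL_WL_G)^2\Bigl(\frac{\omega_{d_W}}{\log n_\alpha}\Bigr)^{2/d_W}
+(\gamma_UL_UL_\cG)^2\Bigl(\frac{\omega_{d_U}}{\log(n_\alpha n_u)}\Bigr)^{2/d_U}.
\]
\end{corollary}

\begin{remark}[Role of the sampling budgets]
Additional inputs improve the order of the risk if and only if $d_U>d_W$. The improvement requires $n_u$ to grow faster than any power of $n_\alpha$, and it stops when $\log n_u\asymp(\log n_\alpha)^{d_U/d_W}$. At that point the two terms of \eqref{eq:exact} have the same order. Neither $n_x$ nor the fixed noise level affects \eqref{eq:exact}.
\end{remark}

\begin{remark}[Equal dimensions]\label{rem:equal}
Formula \eqref{eq:exact} needs some condition. Take $W=U$ with $d_W=d_U=1$, the same sup-norm metric on both sets, and $n_u=1$. Both radii are then asymptotic to $c/\log t$, so the minimum defining $\Psi$ is asymptotically attained at $t=\sqrt{n_1}$. This gives $\Psi\sim4\Phi$, and \eqref{eq:sandwich} yields $\MM\ge(2-o(1))\Phi$.
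\end{remark}

\subsection{Proof Sketch}

\paragraph{Step 1: One sampling level at a time.}
We pass from the risk to the empirical risk by replacing $\mu_\alpha$, $\mu_u$ and $\mu_x$ in turn. In the first replacement, the supremum over $\cH$ can be moved inside the integral over $(u,x)$. Only slices then need to be covered.

\paragraph{Step 2: Adding the errors in squares.}
A $1$-Lipschitz function on $W$ can be recovered within $\delta_W(t)/2$ from $t$ suitably chosen values, and likewise on $U$. We encode $G$ by compressing it in the variable $u$ for about $t_1$ tasks. We decode, for each $u$, by projecting onto the convex hull of the compressed functions of $\alpha$. Convexity makes the squared errors add. Up to powers of $1/\eta$, the resulting class has task slices of entropy $t_1$ and total entropy $t_1t_2$.

\paragraph{Step 3: Matching the lower bound.}
Independent signs on optimal packings give the lower bounds. To compare radii at nearby sample sizes, we show that every packing has a large subset that is tightly clustered at some coarser scale. Translating this cluster produces a much larger packing with almost the same separation.

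\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the Background Results}

\begin{proof}[Proof of Proposition~\ref{prop:partition}]
For $z\in\R^m$ let
\[
\varphi(z)=\ReLU\Bigl(1-\max_i\ReLU(z_i)-\max_i\ReLU(-z_i)\Bigr).
\]
For $k\in\Z^m$, the number $\varphi(z-k)$ is the length of the set $\{t\in[0,1):\lfloor z_i+t\rfloor=k_i\text{ for all }i\}$. Hence $\sum_{k\in\Z^m}\varphi(z-k)=1$. Moreover, $\varphi(z-k)>0$ implies $\|z-k\|_\infty<1$. For $a,b\ge0$ we have $\max\{a,b\}=\ReLU(a-b)+\ReLU(b)$. Two binary trees therefore realize $\varphi$ with $O(\log2m)$ layers, width and sparsity $O(m)$, and parameters in $[-1,1]$.

Let $d=d_W$ and $h\in(0,1]$. Divide $\Omega_W$ into $m=\lceil2\gamma_WL_W/h\rceil^d$ equal cubes, and use their centers as sensors. Call $k\in\Z^m$ active if $\varphi(\bm\alpha/h-k)>0$ for some $\alpha\in W$, and choose one such $\alpha$ as its anchor. The networks $l_p^*$ are the functions $\varphi(\cdot/h-k)$ with $k$ active. They sum to one on $W$, and their parameters are at most $C/h$ in absolute value.

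At neighboring sensors, $\alpha/h$ changes by at most $1$. The corresponding coordinates of an active $k$ thus differ by at most $2$. Following a spanning tree of the grid gives
\[
P\le(2\beta_W/h+3)\,5^{m-1}.
\]
If $l_p^*(\bm\alpha)>0$, then $|\alpha-\alpha_p^*|<2h$ at every sensor, so $\|\alpha-\alpha_p^*\|_\infty\le(2+\sqrt d)h$. Since $\rho_W$ is bounded by a multiple of the sup distance, $h=c\eps$ gives the claim.

The proof for $U$ is the same. On $\Omega_V$, use the functions $\varphi(x/h-k)$ with $k\in\Z^{d_V}$. At most $(2\gamma_V/h+3)^{d_V}$ of them are active, and their supports have diameter at most $2\sqrt{d_V}\,h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:packing}]
The anchors at accuracy $\eps/3$ form an $\eps/3$-net of $X$, which gives the upper bound. For the lower bound, divide $\Omega_X$ into $q^{d_X}$ equal cubes. Consider the functions that equal $\pm L_X\dist(\cdot,\partial Q)$ on each cube $Q$. They belong to $X$ for large $q$. The Varshamov--Gilbert bound provides $\exp(cq^{d_X})$ sign patterns that differ pairwise on at least one eighth of the cubes. The corresponding functions are $c/q$-separated in $\mathrm L^1$, and hence in $\rho_X$ after a change of $c$. Take $q=\lfloor c/\eps\rfloor$.
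\end{proof}

\subsection{Proofs of the Main Results}

\subsubsection{Covering numbers of slices}

\begin{proof}[Proof of Proposition~\ref{prop:slices}]
Put $\eta'=\eta/(8(1+\beta)PHN)$ and $\Lambda=\eps^{-C}\log(2/\eta)$. By Proposition~\ref{prop:partition} and \eqref{eq:nnentropy}, for $C$ large enough each of the sets
\[
\cF_W,\quad\cF_U,\quad\cF_V,\quad[-\beta,\beta],\quad[-\beta HN,\beta HN]
\]
contains an $\eta'$-cover of itself with at most $e^\Lambda$ elements.

For fixed $(u,x)$, every slice has the form $\Clip_\beta(\sum_pc_pl_p(\bm\alpha))$ with $|c_p|\le\beta HN$. Replacing each $c_p$ and each $l_p$ by a nearest element of its cover changes the slice by at most $P(1+\beta HN)\eta'\le\eta/2$. Thus $E_1(\eta)\le2P\Lambda$.

Replacing all coefficients and subnetworks of an element of $\Cl_\eps$ changes it by at most $PHN(1+3\beta)\eta'\le\eta/2$. Thus $E_3(\eta)\le4PHN\Lambda$. The bounds on $P$, $H$ and $N$ finish the proof, since powers of $1/\eps$ can be absorbed into $e^{C\eps^{-d_W}}$.
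\end{proof}

\subsubsection{Generalization bounds}

Suppose that random variables $D_1,\dots,D_M$ satisfy $\E e^{\lambda D_i}\le1$ for some $\lambda>0$. Jensen's inequality gives
\begin{equation}\label{eq:max}
\E\max_iD_i\le\lambda^{-1}\log\sum_i\E e^{\lambda D_i}\le\lambda^{-1}\log M.
\end{equation}
All classes below are totally bounded in the sup norm. Suprema over them may therefore be restricted to countable subsets, and are measurable.

\begin{lemma}[One sampling level]\label{lem:level}
Let $Z_1,\dots,Z_n$ be independent, not necessarily with the same law. Let $g$ and all members of a totally bounded class $\cF$ be measurable functions with values in $[-\beta,\beta]$. For $s\in(0,1)$ and $\eta>0$,
\[
\E\sup_{f\in\cF}\frac1n\sum_{i=1}^n\Bigl[(1-s)\,\E(f-g)^2(Z_i)-(f-g)^2(Z_i)\Bigr]
\le8\beta\eta+\frac{2\beta^2\log\cN(\eta,\cF)}{sn}.
\]
\end{lemma}

\begin{proof}
For a random variable $Y\in[0,1]$, convexity and $1-e^{-2s}\ge2s(1-s)$ give
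\[
\E e^{-2sY}\le1-(1-e^{-2s})\E Y\le e^{-2s(1-s)\E Y}.
\]
Let $D_f$ be the average in the statement. Apply this inequality to $Y=(f-g)^2(Z_i)/(4\beta^2)$ and multiply over $i$. We obtain $\E e^{\lambda D_f}\le1$ with $\lambda=sn/(2\beta^2)$. If $\|f-f'\|_\infty\le\eta$, then $|(f-g)^2-(f'-g)^2|\le4\beta\eta$, and so $|D_f-D_{f'}|\le8\beta\eta$. Now apply \eqref{eq:max} to an $\eta$-cover.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $\cR_0=\cR$ and
\begin{align*}
\cR_1(f)&=\iint\frac1{n_1}\sum_\ell(f-G)^2(\alpha_\ell,u,x)\,d\mu_u(u)\,d\mu_x(x),\\
\cR_2(f)&=\int\frac1{n_2}\sum_{\ell,i}(f-G)^2(\alpha_\ell,u_{\ell i},x)\,d\mu_x(x),\\
\cR_3(f)&=\frac1{n_3}\sum_{\ell,i,j}(f-G)^2(\alpha_\ell,u_{\ell i},x_{\ell ij}).
\end{align*}

\emph{Step 1: The three levels.} We claim that for $k=1,2,3$,
\begin{equation}\label{eq:levels}
\E\sup_{f\in\cH}\bigl[(1-s)\cR_{k-1}(f)-\cR_k(f)\bigr]\le e_k:=8\beta\eta+\frac{2\beta^2E_k(\eta)}{sn_k}.
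\end{equation}
For $k=1$, the supremum is at most
\[
\iint\sup_{f\in\cH}\Bigl[(1-s)\int(f-G)^2(\alpha,u,x)\,d\mu_\alpha-\frac1{n_1}\sum_\ell(f-G)^2(\alpha_\ell,u,x)\Bigr]d\mu_u\,d\mu_x.
\]
Use Fubini's theorem, and apply Lemma~\ref{lem:level} to the slices at each fixed $(u,x)$.

For $k=2$, condition on the descriptors and move the supremum inside the integral over $x$. The $n_2$ pairs $(\alpha_\ell,u_{\ell i})$ are conditionally independent, and the conditional mean of $\cR_2(f)$ is $\cR_1(f)$. Apply the lemma to the slices at each fixed $x$.

For $k=3$, condition on all descriptors and inputs, and apply the lemma to $\cH$ and the $n_3$ triples. This proves \eqref{eq:levels}. Evaluating at $\widehat G=\widehat G_\cH$ and combining the three inequalities gives
\begin{equation}\label{eq:chain}
(1-s)^3\,\E\cR(\widehat G)\le\E\cR_3(\widehat G)+e_1+e_2+e_3.
\end{equation}

\emph{Step 2: The noise.} Let $Q(f)=\frac2{n_3}\sum_{\ell,i,j}\zeta_{\ell ij}(f-G)(\alpha_\ell,u_{\ell i},x_{\ell ij})$. The trained operator minimizes $\cR_3-Q$. For fixed $f$ we have $\E[\cR_3(f)-Q(f)]=\cR(f)$. Hence
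\begin{equation}\label{eq:basic}
(1-s)\,\E\cR_3(\widehat G)\le\inf_{f\in\cH}\cR(f)+\E\sup_{f\in\cH}\bigl[Q(f)-s\cR_3(f)\bigr].
\end{equation}
If $\sigma=0$, the last term is nonpositive. Otherwise let $\lambda=sn_3/(2\sigma^2)$. Conditionally on the triples,
\[
\E e^{\lambda(Q(f)-s\cR_3(f))}\le\exp\Bigl(\Bigl(\frac{2\lambda^2\sigma^2}{n_3}-\lambda s\Bigr)\cR_3(f)\Bigr)=1.
\]
Moving $f$ by at most $\eta$ changes $Q-s\cR_3$ by at most $4\beta\eta+\frac{2\eta}{n_3}\sum|\zeta_{\ell ij}|$, and $\E|\zeta|\le\sigma$. By \eqref{eq:max}, the last term of \eqref{eq:basic} is at most
\[
(4\beta+2\sigma)\eta+\frac{2\sigma^2E_3(\eta)}{sn_3}.
\]
Multiplying \eqref{eq:chain} by $1-s$ and inserting \eqref{eq:basic} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
By \eqref{eq:interp}, $\inf_{f\in\Cl_\eps}\cR(f)\le9\eps^2$. Theorem~\ref{thm:oracle} with $s=1/2$ and $\eta=\eps^2$, together with Proposition~\ref{prop:slices}, gives \eqref{eq:tradeoff}. Choose $C_1$ so large that $\eps=C_1\sqrt\rate$ satisfies $C\eps^{-d_W}\le\frac14\log n_1$ and $C\eps^{-d_U}\le\frac14\log n_2$. For large $n_1$ we have $\eps\le1/2$. The last two terms of \eqref{eq:tradeoff} are then at most $n_1^{-3/4}+n_2^{-1/2}\le C\rate$.
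\end{proof}

\subsubsection{The upper bound with the sharp constant}

\begin{lemma}[Covering at half the packing radius]\label{lem:greedy}
Let $\rho$ be a pseudometric on $[P]$, and let $\delta,\eta>0$ and $t\ge1$. Suppose that every subset whose pairwise distances exceed $\delta$ has at most $t$ points. Then there is a set $\cK\subset[-\beta,\beta]^P$ with
\[
\log|\cK|\le t\log\bigl(P(2\beta/\eta+1)\bigr)
\]
such that every $1$-Lipschitz $f:[P]\to[-\beta,\beta]$ lies within $\delta/2+\eta$ of $\cK$ in the sup norm.
\end{lemma}

\begin{proof}
Go through the points in order of decreasing $f$. Keep a point if its distance from every point kept earlier exceeds $\delta$. The set $I$ of kept points has at most $t$ elements. Each $p\in[P]$ lies within $\delta$ of some $i\in I$ with $f(i)\ge f(p)$. Hence
\[
f^+(p)=\max\{f(i):i\in I,\ \rho(i,p)\le\delta\}
\]
is well defined and $f^+\geq f$. The Lipschitz property gives $f^+\le f+\delta$.

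In this formula, round the values $f(i)$ toward zero to multiples of $\eta$. Then subtract $\delta/2$ and clip to $[-\beta,\beta]$. The result is within $\delta/2+\eta$ of $f$. It is determined by a list of $\lfloor t\rfloor$ pairs, with repetitions allowed, each consisting of a point and a rounded value. Let $\cK$ be the set of all results as $f$ varies.
\end{proof}

\begin{lemma}[Projection inequality]\label{lem:projection}
Let $\Pi$ be the nearest-point projection onto a nonempty closed convex subset $S$ of a Euclidean space. For all vectors $f$ and $v$,
\[
\|f-\Pi v\|^2\le\dist(f,S)^2+\|f-v\|^2.
\]
\end{lemma}

\begin{proof}
Let $z=\Pi v$ and $a\in S$. Since $\langle v-z,a-z\rangle\le0$,
\begin{align*}
\|f-z\|^2-\|f-a\|^2&=2\langle f-z,a-z\rangle-\|a-z\|^2\\
&\le2\langle f-v,a-z\rangle-\|a-z\|^2\le\|f-v\|^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
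Let $\delta_1=\delta_W(t_1)$ and $\delta_2=\delta_U(t_2)$. Both are bounded by a constant. Apply Proposition~\ref{prop:partition} with $\eps=\eta$, and give $[P]$ and $[H]$ the pseudometrics induced by their anchors. Lemma~\ref{lem:greedy} provides $\cK_W\subset[-\beta,\beta]^P$ and $\cK_U\subset[-\beta,\beta]^H$. They cover the $1$-Lipschitz functions bounded by $\beta$ at radii $\delta_1/2+\eta$ and $\delta_2/2+\eta$, and
\[
\log|\cK_W|\le C\eta^{-d_W}t_1,\qquad\log|\cK_U|\le C\eta^{-d_U}t_2.
\]

\emph{Step 1: The convex hull has small entropy.} Let $\cQ=\conv\cK_W$. Each $a\in\cQ$ is the mean of a probability distribution on $\cK_W$. By Hoeffding's inequality, the average of $q_0$ independent draws is farther than $\eta/2$ from $a$ in the sup norm with probability at most $2P\exp(-q_0\eta^2/(8\beta^2))$. This is less than one for $q_0=\lfloor8\beta^2\eta^{-2}\log2P\rfloor+1$. Averages of $q_0$ elements of $\cK_W$ therefore form an $\eta/2$-cover of $\cQ$, and
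\begin{equation}\label{eq:hull}
E_*:=1+\log\cN(\eta/2,\cQ)\le1+q_0\log|\cK_W|\le C\eta^{-2-2d_W}t_1.
\end{equation}

\emph{Step 2: The class.} Let $q=\lceil E_*/\eta^2\rceil$. A \emph{code} is a list $(p_1,v_1),\dots,(p_q,v_q)$ of elements of $[P]\times\cK_U$. To each code we assign a $P\times H$ matrix. Its $k$-th column is a fixed minimizer of
\begin{equation}\label{eq:decode}
\frac1q\sum_{i=1}^q\bigl(a(p_i)-v_i(k)\bigr)^2\qquad\text{over }a\in\cQ.
\end{equation}
Let $\Theta$ be the set of these matrices, and let
\[
\cC=\{f_\theta:\ (\theta_{pkj})_{p,k}\in\Theta\text{ for every }j\in[N]\}\subset\Cl_\eta.
\]
This class depends on neither $G$ nor $\mu$. Counting codes gives
\begin{equation}\label{eq:E3code}
E_2(\eta)\le E_3(\eta)\le\log|\cC|\le Nq(\log P+\log|\cK_U|)\le C\eta^{1-A}t_1t_2.
\end{equation}
For fixed $(u,x)$ we have $f_\theta(\alpha,u,x)=\sum_pa(p)l_p^*(\bm\alpha)$, where $a(p)=\sum_{k,j}\theta_{pkj}b_k^*(\bm u)\tau_j^*(x)$. The vector $a$ is a convex combination of elements of $\cQ$, so $a\in\cQ$. The map $a\mapsto\sum_pa(p)l_p^*$ does not increase sup distances. By \eqref{eq:hull},
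\begin{equation}\label{eq:E1code}
E_1(\eta)\le E_*\le C\eta^{1-A}t_1.
\end{equation}

\emph{Step 3: Approximation.} Fix $G$ and $\mu$, and define the probability vectors
\[
\nu_W(p)=\int l_p^*\,d\mu_\alpha,\qquad\nu_U(k)=\int b_k^*\,d\mu_u,\qquad\nu_V(j)=\int\tau_j^*\,d\mu_x.
\]
Fix $j$ and write $F_{pk}=\theta^G_{pkj}$. The rows and columns of $F$ are $1$-Lipschitz and bounded by $\beta$. For each $p$, choose $v^p\in\cK_U$ within $\delta_2/2+\eta$ of the $p$-th row. Draw $p_1,\dots,p_q$ independently from $\nu_W$, and let $\vartheta\in\Theta$ be the matrix of the code $(p_i,v^{p_i})_{i\le q}$.

Fix $k$. Equip $\R^q$ with the norm $(q^{-1}\sum_iz_i^2)^{1/2}$, and let $S=\{(a(p_i))_i:a\in\cQ\}$. This set is compact and convex. By \eqref{eq:decode}, $(\vartheta_{p_ik})_i$ is the projection of $(v^{p_i}(k))_i$ onto $S$. The vector $(F_{p_ik})_i$ is within $\delta_1/2+\eta$ of $S$ and within $\delta_2/2+\eta$ of $(v^{p_i}(k))_i$. For every outcome of the draws, Lemma~\ref{lem:projection} therefore gives
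\[
\frac1q\sum_{i=1}^q(\vartheta_{p_ik}-F_{p_ik})^2\le(\delta_1/2+\eta)^2+(\delta_2/2+\eta)^2.
\]
Apply Lemma~\ref{lem:level} to the class $\cQ$, with $Z_i=p_i$, $g(p)=F_{pk}$ and $s=\eta$. Since $q\ge E_*/\eta^2$,
\[
(1-\eta)\,\E\sum_p\nu_W(p)(\vartheta_{pk}-F_{pk})^2\le(\delta_1/2+\eta)^2+(\delta_2/2+\eta)^2+8\beta\eta+2\beta^2\eta.
\]
Average this inequality over $k$ with the weights $\nu_U(k)$. It follows that some $\vartheta\in\Theta$ satisfies
\[
\sum_{p,k}\nu_W(p)\nu_U(k)(\vartheta_{pk}-F_{pk})^2\le\frac{\delta_1^2+\delta_2^2}{4}+C\eta.
\]
Choose such a matrix for each $j$, and let $\theta$ be the resulting tensor. The products $l_p^*b_k^*\tau_j^*$ form a partition of unity, and $\mu$ is a product measure. Jensen's inequality gives
\[
\int(f_\theta-f_{\theta^G})^2\,d\mu\le\sum_{p,k,j}\nu_W(p)\nu_U(k)\nu_V(j)(\theta_{pkj}-\theta^G_{pkj})^2\le\frac{\delta_1^2+\delta_2^2}{4}+C\eta.
\]
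With \eqref{eq:interp}, we obtain $\inf_{f\in\cC}\cR(f)\le(\delta_1^2+\delta_2^2)/4+C\eta$.

\emph{Step 4: Estimation.} Insert this bound, \eqref{eq:E3code} and \eqref{eq:E1code} into Theorem~\ref{thm:oracle} with $s=\eta$. The claim follows from $(1-\eta)^{-4}\le1+C\eta$.
\end{proof}

\subsubsection{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\cA$ be a finite $\delta$-separated subset of a pseudometric space. For $\xi\in\{\pm1\}^\cA$ put
\[
T_{\cA,\xi}(z)=\sum_{a\in\cA}\xi_a\bigl(\delta/2-\rho(z,a)\bigr)_+.
\]
The open balls of radius $\delta/2$ around the points of $\cA$ are disjoint, so $|T_{\cA,\xi}|\le\delta/2$. Suppose that $z$ and $z'$ lie in the balls around two different points $a$ and $a'$. Then
\[
|T_{\cA,\xi}(z)-T_{\cA,\xi}(z')|\le\delta-\rho(z,a)-\rho(z',a')\le\rho(z,z').
\]
In every other case, at most one summand contributes to the difference. Thus $T_{\cA,\xi}$ is $1$-Lipschitz.

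Choose a $\delta_1$-separated set $\cA\subset W$ and a $\delta_2$-separated set $\cB\subset U$ with $|\cA|>t_1$ and $|\cB|>t_2$. Let $\mu_\alpha$ and $\mu_u$ be uniform on these sets, and let $\mu_x$ be arbitrary. For \eqref{eq:lowerA}, take independent uniform signs $\xi,\xi'$ and set
\[
G(\alpha,u,x)=T_{\cA,\xi}(\alpha)+T_{\cB,\xi'}(u),
\]
using the separations $\delta_1$ and $\delta_2$ respectively. Then $G\in\mathfrak G$.

After each query $(\alpha,u)$, reveal the signs of the balls containing $\alpha$ and $u$, if there are any. These signs determine the answer. At most $n_1$ signs $\xi_a$ and $n_2$ signs $\xi'_b$ are ever revealed. By induction on the number of queries, the other signs are independent and uniform given the revealed signs and the learner's randomness. For $(a,b)\in\cA\times\cB$, the conditional variance of $G(a,b,x)$ is therefore
\[
\frac{\delta_1^2}{4}\mathbf 1\{\xi_a\text{ is not revealed}\}+\frac{\delta_2^2}{4}\mathbf 1\{\xi'_b\text{ is not revealed}\}.
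\]
The conditional mean squared error of any prediction is at least this variance. Averaging over $(a,b)$, and bounding the supremum over $G$ from below by the average over the signs, proves \eqref{eq:lowerA}.

For \eqref{eq:lowerB}, note that $\cA\times\cB$ is $\min\{\delta_1,\delta_2\}$-separated for $\rho_W+\rho_U$. Take $G(\alpha,u,x)=T_{\cA\times\cB,\xi}(\alpha,u)$. There are more than $t_1t_2$ signs, and each query reveals at most one. The same variance argument applies.
\end{proof}

\subsubsection{Regularity of the packing radius}

We rescale the domain to $[0,1]^d$, where $d=d_W$, and divide all functions by $2\gamma_WL_W$. This multiplies all distances by one constant. In this subsection we may thus assume that $W$ consists of the $1$-Lipschitz functions $[0,1]^d\to[-b,b]$, and that the metric is the $\mathrm L^{r_G}$ distance. This distance is at most the sup distance. Write $M=M_W$ and $D=4+2\sqrt d$.

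\begin{lemma}[A scale with small entropy]\label{lem:scale}
For every $\tau>0$ there is an integer $B\ge2$ such that the following holds for all large integers $q$. Put $J=B^3$ and $h_j=1/(qB^j)$. Then $W=W_1\cup\dots\cup W_J$, where each $W_j$ is a union of at most $\exp(\tau h_j^{-d})$ sets of sup-norm diameter at most $Dh_j$.
\end{lemma}

\begin{proof}
Write points of $[0,1]^d$ as $(y_1,y')$. For $0\le j\le J$, let $I_j\alpha$ be the piecewise linear interpolant of $\alpha$ in the variable $y_1$, with nodes at the multiples of $h_j$. On each interval between nodes, $\partial_1I_j\alpha$ is the average of $\partial_1\alpha$. The partitions are nested, so the functions $\Delta_j=\partial_1(I_j\alpha-I_{j-1}\alpha)$ are orthogonal in $\mathrm L^2([0,1]^d)$, and $\sum_{j=1}^J\|\Delta_j\|_2^2\le1$. Hence the sets
\[
W_j=\{\alpha\in W:\|\Delta_j\|_2^2\le B^{-3}\}
\]
cover $W$.

Fix $\alpha\in W_j$ and write $h=h_j$. Divide $[0,1]^{d-1}$ into $h^{1-d}$ cubes of side $h$. In each cube, choose a point $y'$ at which $\int_0^1\Delta_j(y_1,y')^2\,dy_1$ is at most its mean over the cube. This selects $h^{1-d}$ lines in the direction $y_1$, or a single line if $d=1$. The integrals of $\Delta_j^2$ over these lines sum to at most $h^{1-d}B^{-3}$.

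Cut the lines into blocks of length $Bh=h_{j-1}$. There are $h^{-d}/B$ blocks in total. Call a block \emph{bad} if $|\alpha-I_{j-1}\alpha|>h$ at one of its nodes $y_1\in h\Z$. The function $I_j\alpha-I_{j-1}\alpha$ vanishes at the ends of a block, and $I_j\alpha=\alpha$ at the nodes. By the Cauchy--Schwarz inequality, a bad block satisfies
\[
h^2<Bh\int_{\text{block}}\Delta_j^2\,dy_1.
\]
There are therefore at most $h^{-d}/B^2$ bad blocks.

Index the lines by their cubes. The \emph{record} of $\alpha$ specifies which blocks are bad, and it lists $\lfloor\alpha/h\rfloor$ at the ends of all blocks and at all nodes of the bad blocks. The first value on a line has at most $2b/h+2$ possibilities. For each block, its type and the increment across it have at most $2(2B+1)$ possibilities together. Each of the at most $h^{-d}/B$ increments inside bad blocks has three possibilities. The logarithm of the number of records is thus at most
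\[
h^{-d}\Bigl(h\log(2b/h+2)+\frac{\log(6(2B+1))}{B}\Bigr).
\]
Choosing first $B$ and then $q$ large makes this at most $\tau h^{-d}$ for all $j$.

The record determines the value of $\alpha$ at each node of its selected lines within $2h$. Every point of $[0,1]^d$ lies within $\sqrt d\,h$ of the preceding node on the line selected in its cube. The record therefore determines $\alpha$ everywhere within $(2+\sqrt d)h$, whichever lines were selected. Two functions with the same record differ by at most $Dh$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
(i) Let $c_0$ and $C_0$ be the constants of Proposition~\ref{prop:packing}, and fix $\lambda\in(0,1)$. We first show that there is $c_\lambda>0$ such that
\begin{equation}\label{eq:growth}
\log M\bigl(\eps/(1+\lambda)\bigr)\ge\log M(\eps)+c_\lambda\eps^{-d}\qquad\text{for all small }\eps.
\end{equation}
Apply Lemma~\ref{lem:scale} with $\tau=\frac{c_0}{2}(\lambda/(D+1))^d$ and $q=\lfloor1/(\eps B^J)\rfloor$. For small $\eps$, all the scales satisfy $\eps\le h_j\le2B^J\eps$. Take an $\eps$-separated set of size $M(\eps)$. By the pigeonhole principle, there are a scale $h=h_j$ and a subset $\cA$ of diameter at most $Dh$ with
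\[
\log|\cA|\ge\log M(\eps)-\log J-\tau h^{-d}.
\]
By Proposition~\ref{prop:packing}, there is also a $(D+1)h/\lambda$-separated set $\cB\subset W$ with $\log|\cB|\ge2\tau h^{-d}$. Since $W$ is convex, it contains the functions
\[
\frac{a+\lambda g}{1+\lambda},\qquad(a,g)\in\cA\times\cB.
\]
Two of them with the same $g$ are at distance at least $\eps/(1+\lambda)$. Two with different $g$ are at distance at least $((D+1)h-Dh)/(1+\lambda)\ge\eps/(1+\lambda)$. Hence
\[
\log M\bigl(\eps/(1+\lambda)\bigr)\ge\log M(\eps)-\log J+\tau h^{-d}.
\]
Since $h\le2B^J\eps$, this proves \eqref{eq:growth}.

Now let $t$ be large and $\eps=\delta_W(t)$. Then $\log t<\log M(\eps)\le C_0\eps^{-d}$, so \eqref{eq:growth} gives $M(\eps/(1+\lambda))>t^{1+c_\lambda/C_0}$. Therefore
\[
\delta_W(t)\ge\delta_W(t')\ge\frac{\delta_W(t)}{1+\lambda}\qquad\text{for }t\le t'\le t^{1+c_\lambda/C_0}.
\]
Exchanging $t$ and $t'$ if necessary, and letting $\lambda\to0$, proves (i).

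(ii) Let $M_b$ denote the sup-norm packing number when the functions are bounded by $b$. Fix $b,b'>0$, $\lambda\in(0,1)$ and $\eps_0>0$. Cover $W$ by finitely many balls of radius $\lambda^2$. We obtain $g\in W$ and an $\eps_0$-separated set $\cA\subset W$ within $\lambda^2$ of $g$, such that $\log|\cA|\ge\log M_b(\eps_0)-C_\lambda$. Here $C_\lambda$ does not depend on $\eps_0$.

Let $\pi$ be the projection of $Q=[-\lambda,1+\lambda]^d$ onto $[0,1]^d$, and let $\chi(y)=(1-|y-\pi y|/\lambda)_+$. For $a\in\cA$ put
\[
\tilde a=\chi\cdot(a\circ\pi)+(1-\chi)\cdot(g\circ\pi).
\]
This function is $(1+\lambda)$-Lipschitz and bounded by $b$. It equals $a$ on $[0,1]^d$ and $g\circ\pi$ on $\partial Q$.

Tile a large cube with $k^d$ copies of $Q$, so that neighboring copies are mirror images. Place an arbitrary $\tilde a$ on each tile, reflected accordingly. The values agree on common faces. This produces $|\cA|^{k^d}$ functions that are $(1+\lambda)$-Lipschitz and $\eps_0$-separated. Rescale the large cube to $[0,1]^d$, and divide the values by $k\Gamma$, where $\Gamma=(1+\lambda)(1+2\lambda)$. The resulting functions are $1$-Lipschitz, and for large $k$ they are bounded by $b'$. Hence $\log M_{b'}(\eps_0/(k\Gamma))\ge k^d\log|\cA|$. By monotonicity of $M_{b'}$,
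\[
\liminf_{\eps\to0}\eps^d\log M_{b'}(\eps)\ge\Gamma^{-d}\eps_0^d\bigl(\log M_b(\eps_0)-C_\lambda\bigr).
\]
Take the upper limit as $\eps_0\to0$, and then let $\lambda\to0$. Since $b$ and $b'$ were arbitrary, $\omega_d=\lim_{\eps\to0}\eps^d\log M_b(\eps)$ exists and is independent of $b$. It is positive and finite by Proposition~\ref{prop:packing}. The normalized packing radius is therefore asymptotic to $(\omega_d/\log t)^{1/d}$. Returning to the original metric multiplies it by $2\gamma_WL_WL_G$.
\end{proof}

\subsubsection{Minimax asymptotics}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Monotonicity gives $\Phi\le\Psi$. Proposition~\ref{prop:packing} gives $\Phi\ge c\rate$. The choice $t=\sqrt{n_1}$, for which $n_2/t\ge\sqrt{n_2}$, gives $\Psi\le C\rate$. In particular, $\Psi\to0$.

\emph{Step 1: Upper bound.} Let $t$ attain the minimum in $\Psi$, and let $d=\max\{d_W,d_U\}$. Then $\delta_W(t)^2\le4\Psi\le C(\log n_1)^{-2/d}$, so $\log2t\ge c(\log n_1)^{1/d}$. Apply Proposition~\ref{prop:upper} with
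\[
\eta=(\log n_1)^{-3},\qquad t_1=\eta^{A+1}t,\qquad t_2=n_2/t.
\]
We have $\log t_1/\log t\to1$. Thus $t_1\ge1$ eventually, and $\delta_W(t_1)\sim\delta_W(t)$ by Proposition~\ref{prop:regular}(i). Both $t_1/n_1$ and $t_1t_2/n_2$ are at most $\eta^{A+1}$. The risk is therefore at most $(1+o(1))\Psi+C\eta$, uniformly in $G$ and $\mu$. Finally, $\eta=o(\Psi)$ because $\Psi\ge c(\log n_1)^{-2}$.

\emph{Step 2: Lower bounds.} Use \eqref{eq:lowerA} with $t_k=n_k\log n_k$ for $k=1,2$. Proposition~\ref{prop:regular}(i) gives $\MMad\ge(1-o(1))\Phi$.

Next let $\delta_*=\sqrt{2\Psi}$. If $\delta_W(n_1)\ge\delta_*$, then $\Phi\ge\Psi/2$, and there is nothing more to prove. Otherwise let $k$ be the smallest integer in $[1,n_1]$ with $\delta_W(k)<\delta_*$. Since $\delta_*\to0$, we have $k\to\infty$. By the definition of $\Psi$,
\[
\delta_W(k)^2+\delta_U(n_2/k)^2\ge2\delta_*^2,
\]
and so $\delta_U(n_2/k)\ge\delta_*$. Also, $\delta_W(k\log k)\sim\delta_W(k-1)\ge\delta_*$. Apply \eqref{eq:lowerB} with $t_1=k\log k$ and $t_2=n_2/k$. Its hypothesis holds eventually, because $\delta_W(t_1)\to0$. We obtain
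\[
\MMad\ge(1-o(1))\,\delta_*^2/4=(1-o(1))\,\Psi/2.
\]
This proves \eqref{eq:sandwich}.

\emph{Step 3: Exact asymptotics.} It remains to show that $\Psi\le(1+o(1))\Phi$ under either condition for \eqref{eq:exact}. By passing to subsequences, it suffices to treat three cases. In each case we exhibit a suitable $t\in[1,n_1]$ and use Propositions~\ref{prop:packing} and~\ref{prop:regular}(i).
\begin{itemize}
\item Suppose that $\log n_2/\log n_1\to\infty$. Take $t=n_1$. Then $\delta_U(n_2/t)\sim\delta_U(n_2)$.

\item Suppose that $d_W>d_U$. Fix $a\in(d_U/d_W,1)$ and take $t=n_1\exp(-(\log n_1)^a)$. Then $\delta_W(t)\sim\delta_W(n_1)$, and
\[
\delta_U(n_2/t)\le C(\log n_1)^{-a/d_U}=o(\delta_W(n_1)).
\]

\item Suppose that $d_W<d_U$ and $\log n_2=O(\log n_1)$. Fix $a\in(d_W/d_U,1)$ and take $t=\exp((\log n_1)^a)$. Then $\delta_U(n_2/t)\sim\delta_U(n_2)$, and
\[
\delta_W(t)\le C(\log n_1)^{-a/d_W}=o(\delta_U(n_2)).
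\]
\end{itemize}
In every case $\Psi\sim\Phi$, and \eqref{eq:exact} follows from \eqref{eq:sandwich}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For Lipschitz operator families, the minimax risk is governed by two packing radii: that of the descriptors at $n_\alpha$ points and that of the inputs at $n_\alpha n_u$ points. When $d_W\ne d_U$, it is asymptotically one quarter of the sum of their squares. In the worst case over families and measures, an active choice of tasks and inputs then gains nothing to first order. When $d_W=d_U$, it gains a factor of at most $2+o(1)$.

Three questions remain. First, when $d_W=d_U$ and $\log n_u=O(\log n_\alpha)$, we have not determined the leading constant, and Remark~\ref{rem:equal} shows that a different formula is needed. Second, the sharp constant is attained by a constrained class for which we have no efficient training method. For the unconstrained class $\Cl_\eps$ we have proved only the optimal order. Third, apart from the case of one variable and the sup norm, we do not know the numerical constants in the packing radii.

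\end{document}
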